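# Each Spare State Costs Two: Parameter Recovery in Overparameterized POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

A small likelihood gap is known to force a candidate partially observable Markov decision process (POMDP) to recover the true kernels, provided that it has the correct number $S$ of latent states. We determine what remains of this guarantee when the candidate has $S+k$ states. In the undercomplete regime, every candidate with a small gap contains $S-2k$ of the true states: their observation distributions, and all transition probabilities among them, are correct at rate $\widetilde O(n^{-1/2})$ with polynomial constants. The count is sharp for every strictly positive model, because any $2k$ prescribed states can be removed without changing the likelihood. In the overcomplete regime, we recover $S-2k$ observation distributions if every $k+2$ of the true ones are linearly independent, and we recover the transitions among $S-3k$ states, or among $S-2k$ under a stronger independence condition. If $k+2$ is lowered to $k+1$, all states can be lost. The main tool is a stability theorem for tensor decompositions with more terms than the rank.

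## 1 Introduction

POMDPs describe controlled systems whose state is seen only through noisy observations. A common way to learn one is to choose a number of latent states, fit the kernels by likelihood, and read the fitted states as regimes of the system.

Zhang, Amin, Zhang and Jaillet (2026) recently justified the last step. They showed that any candidate whose log-likelihood is close to that of the truth has nearly the true kernels, up to relabeling. The result does not depend on how the candidate was computed, and it allows more states than observations. It does require the candidate to have exactly the true number of states.

### 1.1 Motivation

That number is rarely known, and practitioners often choose it generously. A single spare state can already invalidate the conclusion. Consider a model with one action and observations $\pm1$, whose states are real numbers $z$ with initial law $w$:
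$$T(z'\mid z)=w(z')\Big(1+\frac{zz'}4\Big),\qquad O(\pm1\mid z)=\frac{2\pm z}{4}.$$
The probability of a trajectory is the expectation, over independent $z_t\sim w$, of a polynomial of degree at most three in each $z_t$. The uniform law on $\{-1,1\}$ and the law $(\frac18,\frac34,\frac18)$ on $\{-2,0,2\}$ have the same first three moments, so they give identical likelihoods. Yet the states of the first model emit $+1$ with probabilities $\frac14,\frac34$, and those of the second with probabilities $0,\frac12,1$.

Here one spare state has removed two true states. In a model with a thousand states, could it remove them all, or slow the convergence of all of them? We therefore ask: *how much of the true POMDP must appear in a candidate that has $k$ spare states and a small likelihood gap?*

### 1.2 Related work

**Kernel recovery for POMDPs.** The finite-sample spectral guarantees of Azizzadenesheli et al. (2016) and the likelihood guarantees of Zhang et al. (2026) use the correct number of states. From the latter we take the candidate-agnostic formulation, the predictive-belief matrix, backward excitation, and the use of a discretized Hellinger argument, which builds on Liu et al. (2022).

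**Overfitted hidden Markov models.** It is classical that different hidden Markov models can generate the same process (Ito et al., 1992; Vanluyten et al., 2008). Rates under overfitting have been studied for parametric emissions whose mixtures are identifiable (Gassiat and Rousseau, 2014). Most recently, Pham et al. (2026) treat Gaussian emissions. They bound probabilities aggregated over groups of fitted states and obtain rate $n^{-1/4}$, up to logarithms, for the weighted displacement of emission centers. In the tabular setting a mixture of emission laws is again an emission law, so those methods do not apply. As the example shows, even consistency fails.

**Tensor decompositions.** The theorem of Kruskal (1977) and its robust version (Bhaskara et al., 2014) do not allow extra terms. The closest earlier result is the splitting theorem of Lovitz and Petrov (2023), which they use to show that exact decompositions of different lengths must share terms. The noiseless case $\varepsilon=0$ of our Theorem 3.4, including the count $S-2k$, follows from their theorem, and we do not claim it. Their proof is an induction over exact linear dependencies and gives no error bound. We use a different argument, whose number of steps does not grow with $S$ or $k$.

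### 1.3 Contributions

**A sharp recovery guarantee for overparameterized candidates.** In the undercomplete regime, $k$ spare states affect at most $2k$ true states. All others are recovered individually, without merging or pruning, at the rate of the correctly specified problem. No lower bound on the candidate's probabilities or singular values is assumed.

**The independence condition needed in the overcomplete regime.** Zhang et al. assume distinct observation columns. This turns out to be the case $k=0$ of the condition that every $k+2$ columns be independent, and $k+2$ cannot be lowered. With binary observations, one spare state can remove every true state.

**A stability theorem for non-minimal decompositions.** Its error is linear in the perturbation, and its constant is polynomial in all parameters, including $k$.

### 1.4 Paper organization

Section 2 defines the model and partial recovery. Section 3 states the results for the two regimes. Sections 4 and 5 discuss them, and the appendices contain the proofs.

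## 2 Problem setup

The true POMDP $\theta^*=(\mu,\{T^a\}_{a\in\mathcal A},O)$ has states $[S]$, finite action set $\mathcal A$, and finite observation set $\Omega$. All kernels are column-stochastic. Write $O_i$ for the $i$th column of $O$, and $D_o=\operatorname{diag}(O(o\mid\cdot))$. We observe one trajectory $(o_{1:n},a_{1:n})$ under a behavior policy $\pi$ that depends only on the observed history. Up to a term that does not involve the model, the log-likelihood is
$$\ell_n(\theta^*)=\log \mathbf 1^\top D_{o_n}T^{a_{n-1}}\cdots T^{a_1}D_{o_1}\mu ,$$
and likewise for any other model.

Fix $k\ge0$, put $R=S+k$, and let $\Theta_R$ be the set of all $R$-state POMDPs over $\mathcal A$ and $\Omega$. Given $G_n\ge0$, call $\hat\theta\in\Theta_R$ *admissible* if $\ell_n(\theta^*)-\ell_n(\hat\theta)\le G_n$. The maximum-likelihood estimator over $\Theta_R$ is admissible with $G_n=0$. For $\delta\in(0,1)$, set
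$$d=R(1+|\mathcal A|R+|\Omega|),\qquad H_n=G_n+2d\log(nd+1)+2\log(2/\delta)+2 .$$

We say that $\hat\theta$ *recovers $J\subseteq[S]$ to accuracy $\varepsilon$* if some injection $r:J\to[R]$ satisfies
$$\|\hat O_{r(i)}-O_i\|_1\le\varepsilon,\qquad |\hat T^a(r(j)\mid r(i))-T^a(j\mid i)|\le\varepsilon\qquad(i,j\in J,\ a\in\mathcal A).$$
If only the first inequality is required, we say that $\hat\theta$ *recovers the observation columns of $J$*.

Unmarked norms are Euclidean or Frobenius, and $e_i$ is a standard basis vector. Let $\kappa_j(O)$ be the minimum of $\|Ox\|$ over unit vectors $x$ with at most $j$ nonzero entries.

## 3 Main result

### 3.1 Undercomplete POMDPs ($S\le|\Omega|$)

We use the undercomplete assumptions of Zhang et al., except that only one action needs an invertible transition matrix.

**Assumption 3.1.** The policy depends only on the current observation, and $\pi(a\mid o)\ge\pi_{\min}>0$. The induced latent chain has a stationary law with entries at least $d_{\min}>0$. From any start, it is within total variation distance $d_{\min}/2$ of that law after $t_{\rm mix}$ steps.

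**Assumption 3.2.** We have $\sigma_{\min}(O)\ge\sigma_O>0$, and $\sigma_{\min}(T^{a_0})\ge\sigma_T>0$ for some action $a_0$.

The first step turns a likelihood gap into two matrix identities. They say that the candidate can be compressed linearly onto the true model.

**Lemma 3.3.** *Under Assumptions 3.1 and 3.2, suppose that $n$ exceeds a universal polynomial in $t_{\rm mix}$, $\log(1/\delta)$ and*
$$R,\quad|\Omega|,\quad1/\pi_{\min},\quad1/d_{\min},\quad1/\sigma_O,\quad1/\sigma_T. \tag{1}$$
*Then the following holds with probability at least $1-\delta$. For every admissible $\hat\theta$ there is $\tilde\theta\in\Theta_R$ whose probability vectors are within $2/n$ of those of $\hat\theta$ in $\ell_1$, and there are $A,B\in\mathbb R^{S\times R}$ with $\mathbf 1^\top A=\mathbf 1^\top$, such that for all $o,o',a$,*
$$\|A\tilde D_oB^\top-D_o\|\le\varepsilon, \tag{2}$$
$$\|A\tilde D_{o'}\tilde T^a\tilde D_oB^\top-D_{o'}T^aD_o\|\le\varepsilon . \tag{3}$$
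*Here $\varepsilon=C_1\sqrt{H_n/n}$, and $C_1,\|A\|,\|B\|$ are bounded by a universal polynomial in (1).*

*Proof.* See Appendix A. ∎

Identity (2) compares a tensor decomposition of length $S+k$ with one of length $S$. The next theorem is the core of the analysis.

**Theorem 3.4.** *Let $\alpha_r,\beta_r\in\mathbb R^S$ and $c_r\in\mathbb R^\Omega$, for $r\in[R]$, satisfy $\mathbf 1^\top\alpha_r=\mathbf 1^\top c_r=1$ and*
$$\Big\|\sum_{r=1}^{R}\alpha_r\otimes\beta_r\otimes c_r-\sum_{i=1}^Se_i\otimes e_i\otimes O_i\Big\|\le\varepsilon .\tag{4}$$
*Let $\Lambda\ge\max\{2,R,|\Omega|\}$ bound the norms of all these vectors, and suppose that $\kappa_{k+2}(O)\ge1/\Lambda$. There is a universal constant $C$ for which the following hold, each with an injective map $i\mapsto r(i)$.*

*(a) At least $S-2k$ indices $i$ satisfy $\|c_{r(i)}-O_i\|\le\Lambda^C\varepsilon$.*

*(b) At least $S-3k$ indices $i$ satisfy $\|\alpha_{r(i)}-e_i\|+\|\beta_{r(i)}-e_i\|+\|c_{r(i)}-O_i\|\le\Lambda^C\varepsilon$.*

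*(c) If also $\kappa_{2k+1}(O)\ge1/\Lambda$, then (b) holds for at least $S-2k$ indices.*

*Proof.* See Appendix B. ∎

When $k=0$, transitions follow by inverting $A$ and $B$. For $k>0$ these matrices have kernels, and a spare state might imitate a recovered state in (3). The following lemma shows that excluding this possibility costs no additional states.

**Lemma 3.5.** *In Theorem 3.4, let $A=[\alpha_r]$, $B=[\beta_r]$ and $\tilde D_o=\operatorname{diag}((c_r(o))_r)$. The index set and injection in (b) or (c) can be chosen so that every pair of stochastic matrices $T^a,\tilde T^a$ obeying (3) for all $o,o'$ satisfies*
$$|\tilde T^a(r(j)\mid r(i))-T^a(j\mid i)|\le\Lambda^{C}\varepsilon$$
*for all $i,j$ in the set, after enlarging the universal constant $C$.*

*Proof.* See Appendix C. ∎

**Theorem 3.6.** *Under the hypotheses of Lemma 3.3, with probability at least $1-\delta$, every admissible $\hat\theta\in\Theta_{S+k}$ recovers a set of at least $S-2k$ states to accuracy*
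$$C_2\sqrt{H_n/n},$$
*where $C_2$ is bounded by a universal polynomial in (1).*

*Proof.* Let $\alpha_r,\beta_r,c_r$ be the columns of $A,B,\tilde O$. Then (2) gives (4) with error $\sqrt{|\Omega|}\,\varepsilon$. Since $\kappa_j(O)\ge\sigma_O$ for every $j$, Theorem 3.4(c) and Lemma 3.5 apply with $\Lambda$ polynomial in (1). Passing from $\tilde\theta$ to $\hat\theta$ adds at most $2/n$. ∎

The count cannot be improved for any strictly positive model, whatever policy is used.

**Proposition 3.7.** *Let $S\ge2$. Suppose that $\mu$, $O$ and all $T^a$ have positive entries, and that the columns of $O$ are distinct. For every set $E$ of at most $2k$ states, some $\hat\theta\in\Theta_{S+k}$ has the same likelihood as $\theta^*$ on every trajectory and has no observation column equal to any $O_i$ with $i\in E$.*

*Proof.* See Appendix D. ∎

The threshold is therefore at $3S/2$ fitted states. An admissible candidate with $R<3S/2$ states must contain $3S-2R$ true states, while one with $R\ge3S/2$ need not contain any.

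### 3.2 Overcomplete POMDPs ($S>|\Omega|$)

For an action string $u$, let $M_u$ be the matrix whose $i$th column is the law of the $|u|+1$ observations obtained by starting in state $i$ and playing $u$.

**Assumption 3.8.** We have $\sigma_{\min}(T^{a_0})\ge\sigma_T>0$ for some action $a_0$. For some $m\ge1$, $w\in\mathcal A^{m-1}$ and $\sigma_M>0$, we have $\|M_wx\|_1\ge\sigma_M\|x\|$ for all $x$.

Divide time into blocks of $m+2$ steps. Let $\mathcal F_i$ be the observed history before block $i$. Let $\bar b_i$ be the conditional law, given $\mathcal F_i$, of the first state of that block.

**Assumption 3.9.** Let $\mathcal U=\{a_0w\}\cup\{aa_0w:a\in\mathcal A\}$. For every history and every sequence of observations within a block, the policy opens the block with each $u\in\mathcal U$ with probability at least $p>0$. This probability is the product of its successive action probabilities.

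**Assumption 3.10.** There are $h\ge1$ and $\eta>0$ such that $\mathbb E\big[|x^\top\bar b_{i+h}|\,\big|\,\mathcal F_i\big]\ge\eta\|x\|$ for all $i$ and $x$.

**Remark 3.11.** Assumption 3.9 differs from the coverage condition of Zhang et al. in that all required strings end in $a_0w$, and $a_0w$ is itself required. Uniformly random actions satisfy it with $p=|\mathcal A|^{-m-1}$.

Assumption 3.10 follows from their backward excitation and block ergodicity conditions, by their argument. Suppose that action blocks are drawn independently, and that the belief $b$ computed from a stationary window satisfies $\mathbb E|x^\top b|\ge2\eta\|x\|$. Start the window once the state law given $\mathcal F_i$ is within $\eta$ of stationarity in $\ell_1$. This changes the expectation by at most $\eta\|x\|$. Conditioning on the full history can only increase it, by Jensen's inequality.

**Lemma 3.12.** *Under Assumptions 3.8–3.10, Lemma 3.3 holds with $h$ in place of $t_{\rm mix}$ and with (1) replaced by*
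$$R,\quad|\Omega|,\quad m,\quad1/p,\quad1/\eta,\quad1/\sigma_M,\quad1/\sigma_T.\tag{5}$$

*Proof.* See Appendix A. ∎

**Theorem 3.13.** *Under the hypotheses of Lemma 3.12, suppose that $\kappa_{k+2}(O)\ge\kappa>0$. With probability at least $1-\delta$, every admissible $\hat\theta\in\Theta_{S+k}$ recovers, to accuracy $C_3\sqrt{H_n/n}$:*

*(a) the observation columns of at least $S-2k$ states;*

*(b) a set of at least $S-3k$ states;*

*(c) a set of at least $S-2k$ states, if also $\kappa_{2k+1}(O)\ge\kappa$.*

*The constant $C_3$ is bounded by a universal polynomial in (5) and $1/\kappa$.*

*Proof.* Repeat the proof of Theorem 3.6, using Lemma 3.12 and the corresponding part of Theorem 3.4. ∎

For $k\le1$ the extra condition in (c) is automatic. For $k=0$, the condition $\kappa_2(O)>0$ says exactly that the columns of $O$ are distinct. Each spare state raises the required level of independence by one, and this is unavoidable.

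**Proposition 3.14.** *Let $1\le k\le S$ and $\Omega=\{0,\dots,k\}$, and let $O_i$ be the $\operatorname{Binomial}(k,t_i)$ law, with distinct $t_i\in(0,1)$. Then $\kappa_{k+1}(O)>0$. For all entrywise positive $\mu$ and $\{T^a\}$, some $\hat\theta\in\Theta_{S+k}$ has the same likelihood as $\theta^*$ on every trajectory and shares no observation column with it. If some $T^{a_0}$ is invertible and actions are uniformly random, then Assumptions 3.8–3.10 hold.*

*Proof.* See Appendix D. ∎

The case $k=1$ covers every strictly positive model with binary observations and distinct observation columns.

## 4 Discussion

Spare states destroy identifiability, but under the independence conditions above the damage is confined to a few states. Those states can be estimated inconsistently, and their errors do not slow the convergence of the rest. No choice of behavior policy protects them, because the candidates in Propositions 3.7 and 3.14 agree with the truth under all policies.

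The results also separate two notions of an informative sensor. With the correct number of states, long observation windows can compensate for a small alphabet. With spare states they cannot: tolerance to overparameterization depends on the one-step observation kernel.

## 5 Limitations and future work

One gap remains in the counts. If $\kappa_{k+2}(O)>0$ but $\kappa_{2k+1}(O)=0$, we obtain the optimal number of observation columns, but transitions among only $S-3k$ states. We do not know whether $S-2k$ holds there at the same rate.

The recovered set depends on the candidate, and we give no procedure for identifying it. When $\kappa_{k+2}(O)=0$, the number of removable states depends on the geometry of $O$, and Proposition 3.14 settles only the worst case. Finally, we have not optimized the polynomial exponents, and we do not address how to compute an admissible candidate.

## Appendix A

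We prove Lemma 3.12 and then deduce Lemma 3.3. Let $N=\lfloor n/(m+2)\rfloor$.

**Step 1: Rounding.** Replace each probability vector $x$ of $\hat\theta$ by the normalization $\tilde x$ of $(\lfloor ndx_j\rfloor+1)_j$. This defines a strictly positive $\tilde\theta$ in a fixed set of at most $(nd+1)^d$ models. We have $\tilde x_j\ge\frac n{n+1}x_j$, so $\|\tilde x-x\|_1\le2/n$. Each latent path contributes a product of $2n$ parameters to the likelihood. Hence $\ell_n(\tilde\theta)\ge\ell_n(\hat\theta)-2$.

**Step 2: Predictive distributions.** Fix a model $\tilde\theta$ in this finite set. Let $P_i,\tilde P_i$ be the conditional laws, given $\mathcal F_i$, of the observations and actions in block $i$ under the two models. We include a final incomplete block if there is one. Put $\rho_i=\sum\sqrt{P_i\tilde P_i}$.

Evaluated on the data, $\rho_i^{-1}\sqrt{\tilde P_i/P_i}$ has conditional mean one. Policy factors cancel, so the product of these variables is $e^{(\ell_n(\tilde\theta)-\ell_n(\theta^*))/2}\prod_i\rho_i^{-1}$. Apply Markov's inequality and a union bound. With probability at least $1-\delta/2$, the rounding of every admissible candidate satisfies
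$$\sum_i\big\|\sqrt{P_i}-\sqrt{\tilde P_i}\big\|^2=2\sum_i(1-\rho_i)\le-2\sum_i\log\rho_i\le H_n .$$

Fix $u\in\mathcal U$, and let $\tilde b_i$ be the predictive belief under $\tilde\theta$. Marginalize each complete block to its first $|u|+1$ observations and $|u|$ actions, and keep the outcomes whose actions equal $u$. Their probabilities are the entries of $M_u\bar b_i$ and $\tilde M_u\tilde b_i$, multiplied by common policy factors that are at least $p$. Marginalization does not increase Hellinger distance, and $\|P-Q\|_1\le2\|\sqrt P-\sqrt Q\|$. Therefore
$$\sum_{i=1}^N\|\tilde M_u\tilde b_i-M_u\bar b_i\|_1^2\le4H_n/p .\tag{6}$$

**Step 3: The belief matrix.** Assumption 3.10 gives $\mathbb E[\bar b_i\bar b_i^\top\mid\mathcal F_{i-h}]\succeq\eta^2I$ for $i>h$. Along each residue class modulo $h$, the centered matrices $\bar b_i\bar b_i^\top-\mathbb E[\bar b_i\bar b_i^\top\mid\mathcal F_{i-h}]$ are martingale differences. Each entry ranges over an interval of length one.

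Apply the Azuma–Hoeffding inequality to every entry and class, and put $\iota=\log(4hS^2/\delta)$. With probability at least $1-\delta/2$, the sum of the centered matrices has norm at most $S\sqrt{hN\iota/2}$. For $N\ge8S^2h\iota/\eta^4$, it follows that
$$\Gamma:=\frac1N\sum_{i=1}^N\bar b_i\bar b_i^\top\succeq\frac{\eta^2}4I .$$

**Step 4: The matrices $A$ and $B$.** Set $B^\top=\frac1N\sum_i\tilde b_i\bar b_i^\top\Gamma^{-1}$. Then $\|B\|\le4/\eta^2$ and
$$\tilde M_uB^\top-M_u=\frac1N\sum_i(\tilde M_u\tilde b_i-M_u\bar b_i)\,\bar b_i^\top\Gamma^{-1}.$$
By (6), each column of this matrix has $\ell_1$ norm at most $8\eta^{-2}\sqrt{H_n/(pN)}$.

By Assumption 3.8 and the Hahn–Banach theorem, $M_w$ has a left inverse $Y_0$ with entries at most $1/\sigma_M$ in absolute value. The matrix $Y=Y_0+S^{-1}\mathbf 1(\mathbf 1^\top-\mathbf 1^\top Y_0)$ is also a left inverse. Its columns sum to one, and its entries are at most $1+2/\sigma_M$ in absolute value. Define
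$$A=(T^{a_0})^{-1}Y\tilde M_w\tilde T^{a_0}.$$
The columns of $A$ sum to one and have norm at most $\sqrt S(1+2/\sigma_M)/\sigma_T$.

The rows of $M_{a_0w}$ that begin with $o$ form the matrix $M_wT^{a_0}D_o$. The rows of $M_{aa_0w}$ that begin with $(o,o')$ form $M_wT^{a_0}D_{o'}T^aD_o$. The same formulas hold for $\tilde\theta$. Multiplying these row blocks of $\tilde M_uB^\top-M_u$ by $(T^{a_0})^{-1}Y$ gives (2) and (3). This proves Lemma 3.12.

**Step 5: The undercomplete case.** Take $m=1$, $\sigma_M=\sigma_O$, $p=\pi_{\min}^2$ and $h=t_{\rm mix}+1$. Given $\mathcal F_i$, the state one step before block $i+h$ has a law $\nu$ with entries at least $d_{\min}/2$. Apply Jensen's inequality, conditioning only on $\mathcal F_i$ and on that step's observation and action:
$$\mathbb E\big[|x^\top\bar b_{i+h}|\,\big|\,\mathcal F_i\big]\ge\sum_o\pi(a_0\mid o)\,|x^\top T^{a_0}D_o\nu|\ge\pi_{\min}\|O\operatorname{diag}(\nu)(T^{a_0})^\top x\|_1 .$$
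Thus Assumption 3.10 holds with $\eta=\pi_{\min}\sigma_O\sigma_Td_{\min}/2$, and Lemma 3.3 follows. ∎

## Appendix B

We prove Theorem 3.4.

**Conventions.** In Appendices B and C, $C$ denotes a universal constant that may change between occurrences. A quantity is *bounded* if its norm is at most $\Lambda^C$, and a scalar is *large* if its absolute value is at least $\Lambda^{-C}$. We write $\mathcal O(t)$ for a quantity of norm at most $\Lambda^Ct$, and $u\approx v$ for $u-v=\mathcal O(\varepsilon)$. The entrywise product is $u\circ v$.

We may assume that $S>2k$ and that $\varepsilon$ is below any fixed negative power of $\Lambda$, since otherwise the claims are trivial. We may also assume $\varepsilon>0$, since there are finitely many injections and we can take a limit.

We use the standard maximum-volume argument, as in the construction of barycentric spanners (Awerbuch and Kleinberg, 2008). Suppose that a matrix $M$ with at most $R$ columns has a bounded right inverse $M'$. Let $M_J$ be a square column submatrix of maximal absolute determinant. By Cramer's rule, $M_J^{-1}M$ has entries in $[-1,1]$. Hence $M_J^{-1}=(M_J^{-1}M)M'$ is bounded.

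**Step 1: Two dual families.** Let $A=[\alpha_r]$ and $B=[\beta_r]$. Contracting the third mode of (4) with $\mathbf 1$ gives $AB^\top\approx I_S$, so $B$ has a bounded right inverse. By maximum volume, there is a set $I\subseteq[R]$ of size $S$ such that $(\beta_y)_{y\in I}$ is a basis with a bounded dual basis $(g_y)_{y\in I}$. Call the $k$ indices outside $I$ *spare*.

Choose a subspace $K$ of dimension $S-k$ that is orthogonal to $\alpha_s$ for every spare $s$. Each unit vector $u\in K$ satisfies $u\approx BA^\top u=\sum_{y\in I}\langle u,\alpha_y\rangle\beta_y$. So the matrix of projections of $(\alpha_y)_{y\in I}$ onto $K$, in orthonormal coordinates, has a bounded right inverse. By maximum volume again, there are $F\subseteq I$ with $|F|=S-k$ and bounded vectors $p_r\in K$, for $r\in F$, such that
$$\langle p_r,\alpha_y\rangle=\mathbf 1\{r=y\}\qquad(r,y\in F).$$
Put $X=I\setminus F$, so $|X|=k$.

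Contracting the second mode of (4) with a bounded vector $v$ gives
$$O\operatorname{diag}(v)\approx\sum_{r=1}^R\langle v,\beta_r\rangle\,c_r\alpha_r^\top .\tag{7}$$
Take $v=g_y$ and apply both sides to $p_r$. The spare terms vanish, leaving
$$O(p_r\circ g_y)\approx\langle p_r,\alpha_y\rangle\,c_y\qquad(r\in F,\ y\in I).\tag{8}$$

**Step 2: Disjoint supports.** By (7), $O\operatorname{diag}(g_y)$ is within $\mathcal O(\varepsilon)$ of a matrix of rank at most $k+1$. Restrict it to the $k+2$ columns where $|g_y|$ is greatest. The bound on $\kappa_{k+2}(O)$ shows that $g_y$ is within $\mathcal O(\varepsilon)$ of a vector with at most $k+1$ nonzero entries. This is also true, trivially, if $S\le k+1$. Consequently, for bounded $u$,
$$O(u\circ g_y)\approx0\quad\Longrightarrow\quad u\circ g_y\approx0 .\tag{9}$$
In particular, (8) gives
$$p_r\circ g_y\approx0\qquad(r,y\in F,\ r\ne y).\tag{10}$$

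For each $x\in X$, choose one $r^*\in F$ that maximizes $|\langle p_{r^*},\alpha_x\rangle|$, and say that $r^*$ *owns* $x$. For every $r\in F$, some $t\in[-1,1]$ satisfies $\langle p_r-tp_{r^*},\alpha_x\rangle=0$. By (8) and (9),
$$p_r\circ g_x\approx t\,p_{r^*}\circ g_x .\tag{11}$$
Define $\gamma_r=p_r\circ g_r$. Multiply (10) and (11) entrywise by $g_r$, and use (10) once more. This gives
$$\gamma_r\circ g_y\approx0\qquad\text{if $y\in I\setminus\{r\}$ is not owned by }r .\tag{12}$$

By (8), $O\gamma_r\approx c_r$, so $\mathbf 1^\top\gamma_r\approx1$. Thus $\gamma_r$ has a large coordinate, at which both $p_r$ and $g_r$ are large. By (10), these coordinates are distinct for distinct $r$. Relabel the $R$ terms so that the coordinate belonging to $r\in F$ is $r$ itself. Then $F\subseteq[S]$, and (10) and (12) give, for $r\in F$,
$$p_{r'}(r)\approx0\ \ (r'\in F\setminus\{r\}),\qquad g_y(r)\approx0\ \ (y\in I\setminus\{r\}\text{ not owned by }r).\tag{13}$$

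**Step 3: Proof of (a).** At least $S-2k$ elements of $F$ own nothing. For such an $r$, the identity $\sum_{y\in I}\beta_yg_y^\top=I_S$ and (12) give
$$\operatorname{diag}(\gamma_r)=\sum_{y\in I}\beta_y(g_y\circ\gamma_r)^\top\approx\beta_r(g_r\circ\gamma_r)^\top .$$
Column $r$ shows that $\beta_r\approx e_r/g_r(r)$. The other diagonal entries then show that $\gamma_r(i)\approx0$ for $i\ne r$. Hence $\gamma_r\approx e_r$ and $c_r\approx O_r$, which proves (a).

For every $r\in F$, define the *defect*
$$\operatorname{def}(r)=\max\Big\{\|\alpha_r-e_r\|,\ \|\gamma_r-e_r\|,\ \max_{x\in X}|g_x(r)|\Big\}.$$
The following equalities hold up to $\mathcal O(\operatorname{def}(r)+\varepsilon)$:
$$c_r=O_r,\qquad p_r(r)=\langle p_r,\alpha_r\rangle=1,\qquad g_r(r)=\frac{\gamma_r(r)}{p_r(r)}=1,\qquad e_r=\sum_{y\in I}g_y(r)\beta_y=\beta_r .$$
For (b) and (c), it therefore suffices to count indices with defect $\mathcal O(\varepsilon)$.

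**Step 4: Proof of (b).** If $r$ owns nothing, the last two terms of its defect are $\mathcal O(\varepsilon)$. Take any $k+1$ such indices. There are coefficients with $\max_r|\lambda_r|=1$ for which $v=\sum_r\lambda_rg_r$ is orthogonal to the $k$ spare vectors $\beta_s$. Column $i$ of (7) reads
$$v(i)\,O_i\approx\sum_r\lambda_r\alpha_r(i)\,O_r .$$
This involves at most $k+2$ columns of $O$, so $\lambda_r\alpha_r(i)\approx0$ whenever $i\neq r$. Since $\mathbf 1^\top\alpha_r=1$, an index with $|\lambda_r|=1$ has $\alpha_r\approx e_r$. Hence all but at most $k$ of the indices that own nothing have defect $\mathcal O(\varepsilon)$. This proves (b).

**Step 5: Proof of (c).** Let $\Delta=\Lambda^{C_0}\varepsilon$, where $C_0$ is a sufficiently large universal constant. The implicit constants below do not depend on $C_0$. We may assume $\Delta\le\Lambda^{-C_0}$. Since $|F|=S-k$, it suffices to show that at most $k$ elements of $F$ have defect above $\Delta$.

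Suppose that $k+1$ do. Let $U$ consist of those with $\|\alpha_r-e_r\|>\Delta$ or $\|\gamma_r-e_r\|>\Delta$, and let $V$ consist of the others. For $r\in V$, choose $x_r\in X$ with $|g_{x_r}(r)|>\Delta$. By (13), $r$ owns $x_r$, so the $x_r$ are distinct. Define the bounded vectors
$$h_r=g_r\quad(r\in U),\qquad h_r=g_{x_r}-\frac{g_{x_r}(r)}{g_r(r)}\,g_r\quad(r\in V).$$
Choose coefficients with $\max_r|\lambda_r|=1$ for which $v=\sum_{r\in U\cup V}\lambda_rh_r$ is orthogonal to the spare vectors $\beta_s$. Each $\lambda_r$ equals $\langle v,\beta_r\rangle$ or $\langle v,\beta_{x_r}\rangle$, so $\|v\|\ge1/\Lambda$. We will show that $v=\mathcal O(\varepsilon/\Delta)$, which is a contradiction for large $C_0$.

*Removing $O$ from (7).* For $r\in V$, put $\psi_r=p_r\circ g_{x_r}$ and $\tau_r=\langle p_r,\alpha_{x_r}\rangle$. We have $|\psi_r(r)|\ge\Lambda^{-C}\Delta$, so $\tau_r\ne0$ by (8) and (9). Define
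$$w_r=\lambda_r(\alpha_{x_r}/\tau_r-\alpha_r),\qquad W=\max_{r\in V}\|w_r\|,$$
with $W=0$ if $V$ is empty. We do not yet know that $W$ is bounded. By (8),
$$\lambda_rc_{x_r}\alpha_{x_r}^\top=\tau_rc_{x_r}(\lambda_r\alpha_r+w_r)^\top=O\psi_r(\lambda_r\alpha_r+w_r)^\top+\mathcal O(\varepsilon(1+W)).$$
Substitute this and $c_r\approx O\gamma_r$ into (7). We obtain $OZ=\mathcal O(\varepsilon(1+W))$, where
$$Z=\operatorname{diag}(v)-\sum_{r\in U\cup V}\lambda_r(p_r\circ h_r)\alpha_r^\top-\sum_{r\in V}\psi_rw_r^\top .\tag{14}$$
By (13), the rows of $Z$ indexed by $F\setminus(U\cup V)$ are $\mathcal O(\varepsilon(1+W))$. Only $2k+1$ rows remain. The bound on $\kappa_{2k+1}(O)$ therefore gives $Z=\mathcal O(\varepsilon(1+W))$.

*The vectors $w_r$ are small.* Let $r\in V$. Then $h_r(r)=0$, and (13) gives $v(r)\approx0$. Row $r$ of (14) reduces to $\psi_r(r)w_r=\mathcal O(\varepsilon(1+W))$. Thus $W\le\Lambda^C(\varepsilon/\Delta)(1+W)$. For large $C_0$ this yields
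$$W=\mathcal O(\varepsilon/\Delta),\qquad W\le1,\qquad Z\approx0 .$$

*The coefficients on $U$ are small.* Let $r\in U$. Row $r$ of (14) gives $v(r)e_r\approx\lambda_r\gamma_r(r)\alpha_r$. Since $\gamma_r(r)$ is large and $\mathbf 1^\top\alpha_r=1$,
$$\lambda_r(\alpha_r-e_r)\approx0 .\tag{15}$$
If $\|\alpha_r-e_r\|>\Delta$, this shows that $\lambda_r=\mathcal O(\varepsilon/\Delta)$.

Otherwise $\|\gamma_r-e_r\|>\Delta$. Since $\mathbf 1^\top\gamma_r\approx1$, some $j\ne r$ has $|\gamma_r(j)|=|p_r(j)g_r(j)|\ge\Lambda^{-C}\Delta$. For $r'\in F\setminus\{r\}$, (10) gives $p_{r'}(j)g_r(j)\approx0$, and hence $|p_{r'}(j)|\le\frac12|p_r(j)|$. For $r'\in V$, (11) now gives
$$|p_r(j)g_{x_{r'}}(j)|\le\tfrac12|p_r(j)g_{x_{r'}}(j)|+\mathcal O(\varepsilon),$$
so $p_r(j)g_{x_{r'}}(j)\approx0$. Together with (10), this shows that $p_r(j)h_{r'}(j)\approx0$ for every $r'\in(U\cup V)\setminus\{r\}$, and that $p_r(j)\psi_{r'}(j)\approx0$ for $r'\in V$. Multiplying entry $(j,j)$ of (14) by $p_r(j)$ therefore leaves
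$$\lambda_r\gamma_r(j)\approx p_r(j)\gamma_r(j)\,\lambda_r\alpha_r(j)\approx0,$$
where the last step uses (15). Again $\lambda_r=\mathcal O(\varepsilon/\Delta)$.

*The contradiction.* Equation (14) has become
$$\operatorname{diag}(v)=\sum_{r\in V}\lambda_r(p_r\circ h_r)\alpha_r^\top+\mathcal O(\varepsilon/\Delta).$$
On the columns indexed by $V$, the left side is $\mathcal O(\varepsilon)$. By the definition of $V$, the matrix $(\alpha_r(r'))_{r,r'\in V}$ is within $\sqrt S\Delta\le\frac12$ of the identity. Inverting it gives $\lambda_r(p_r\circ h_r)=\mathcal O(\varepsilon/\Delta)$ for every $r\in V$. Hence $v=\mathcal O(\varepsilon/\Delta)$, as required. ∎

## Appendix C

We prove Lemma 3.5. The idea is to record near-dependencies among the terms in an additional coordinate, so that a single application of Theorem 3.4 controls them too.

Let $L$, $L'$ and $L_0$ be the matrices with columns $\beta_r\otimes c_r$, $\alpha_r\otimes c_r$ and $e_i\otimes O_i$, respectively. Then (4) and (3) say that
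$$AL^\top\approx L_0^\top,\qquad BL'^\top\approx L_0^\top,\qquad L'\tilde T^aL^\top\approx L_0T^aL_0^\top .\tag{16}$$

**Step 1: A witness for dependencies.** Put $Q=\varepsilon^2(L^\top L+\varepsilon^2I)^{-1}$ and $y_r=L(L^\top L+\varepsilon^2I)^{-1}e_r$. Direct calculation gives
$$e_r=L^\top y_r+Qe_r,\qquad\|Qe_r\|^2+\varepsilon^2\|y_r\|^2=Q_{rr}.\tag{17}$$
Let $\xi=Q^{1/2}\omega/(2\sqrt R)$, with $\omega$ uniform on $[-1,1]^R$. Then $\|\xi\|\le\frac12$ and $\|L\xi\|\le\varepsilon$.

Row $r$ of $Q^{1/2}$ has an entry of absolute value at least $\sqrt{Q_{rr}/R}$. Conditioning on the other coordinates of $\omega$ shows that $|\xi_r|<\sqrt{Q_{rr}}/(4R^2)$ has probability at most $1/(2R)$. Fix $\omega$ so that this happens for no $r$. By (17),
$$\xi_r\approx0\quad\Longrightarrow\quad y_r\text{ is bounded and }L^\top y_r\approx e_r .\tag{18}$$
Construct $\zeta$ and $y'_r$ from $L'$ in the same way.

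**Step 2: An additional state.** Add a state $0$ and a new observation symbol, and let $O_0$ be the point mass on that symbol. The lower bounds $1/\Lambda$ on $\kappa_j$ are preserved. Consider the decomposition with $R+1$ terms
$$\sum_{r=1}^R(\alpha_r+\xi_re_0)\otimes(\beta_r+\zeta_re_0)\otimes c_r+e_0\otimes e_0\otimes\Big(O_0-\sum_r\xi_r\zeta_rc_r\Big).$$
Since $\|L\xi\|,\|L'\zeta\|\le\varepsilon$, it is within $3\varepsilon$ of $\sum_{i=0}^Se_i\otimes e_i\otimes O_i$. The coordinate sums of its first and third factors lie in $[\frac12,\frac32]$. Move these sums into the second factors. The hypotheses of Theorem 3.4 then hold with $S+1$ states, the same $k$, and $3\Lambda$ in place of $\Lambda$.

Apply part (b) or (c), and discard state $0$ if it is selected. At least $S-3k$ or $S-2k$ original states remain. None is matched to the added term, whose first factor is $e_0$. For each remaining $i$ and its partner $r=r(i)$,
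$$\xi_r\approx0,\qquad\zeta_r\approx0,\qquad\alpha_r\approx e_i,\qquad\beta_r\approx e_i,\qquad c_r\approx O_i .$$
This selection does not depend on the transition matrices.

**Step 3: Transitions.** Let $r=r(i)$ and $r'=r(j)$. By (16) and (18), $L_0^\top y_r\approx Ae_r\approx e_i$ and $L_0^\top y'_{r'}\approx Be_{r'}\approx e_j$. Therefore
$$\tilde T^a(r'\mid r)\approx y_{r'}'^{\top}L'\tilde T^aL^\top y_r\approx(L_0^\top y'_{r'})^\top T^a(L_0^\top y_r)\approx T^a(j\mid i).\qquad∎$$

## Appendix D

Both lower bounds use the following construction. It is a variant of the finite power dilation of Egerváry (1954), arranged to move every eigenvalue while preserving positivity of the resulting POMDP.

**Lemma D.1.** *Let $X=\operatorname{diag}(t_1,\dots,t_s)$ have distinct real entries, let $1\le q\le s$, and let $\vartheta>0$. There are $s+q$ real numbers $z_r\notin\{t_1,\dots,t_s\}$ and vectors $\alpha_r,\beta_r\in\mathbb R^s$ with $\mathbf 1^\top\alpha_r=1$ such that*
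$$\sum_rz_r^{\,j}\alpha_r\beta_r^\top=X^j\qquad(0\le j\le q).$$
*Moreover, for each $r$ there is an $i$ such that $z_r$, $\alpha_r$ and $\beta_r/\|\beta_r\|$ are within $\vartheta$ of $t_i$, $e_i$ and $e_i$.*

*Proof.* We take $\tau>0$ small and then $\omega>0$ small. Put $\chi(z)=\prod_{l\le q}(z-t_l-\tau)$. For $l\le q$, let $u_l$ be the sign of $\chi'(t_l+\tau)$, a nonzero number that does not depend on $\tau$. Let $u_l=1$ for $l>q$. Write $Y_0(z)=(zI-X)^{-1}$ and $f(z)=\mathbf 1^\top Y_0(z)u$. The Sherman–Morrison formula gives
$$Y(z):=\Big(zI-X-\frac{\omega\,u\mathbf 1^\top}{\chi(z)}\Big)^{-1}=Y_0(z)+\frac{\omega\,Y_0(z)u\mathbf 1^\top Y_0(z)}{\chi(z)-\omega f(z)} .$$

The polynomial $(\chi-\omega f)\prod_i(z-t_i)=\chi\cdot\det(Y^{-1})$ has degree $s+q$. For small $\omega$ its roots $z_r$ are real and simple, and they tend to the points $t_i$ and $t_l+\tau$ as $\omega\to0$. No root equals a $t_i$, because $u_i\ne0$. Thus $Y$ is regular at each $t_i$, and its only poles are the $z_r$. The residue at $z_r$ is $\alpha_r\beta_r^\top$, where
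$$\alpha_r=\frac{Y_0(z_r)u}{f(z_r)},\qquad\beta_r=\frac{\omega f(z_r)\,Y_0(z_r)\mathbf 1}{\chi'(z_r)-\omega f'(z_r)} .$$
Here $f(z_r)\ne0$, because $z_r$ is near a pole of $f$.

At infinity, $Y-Y_0$ decays at least as fast as $|z|^{-q-2}$. Comparing the coefficients of $z^{-j-1}$ in $Y=\sum_r\alpha_r\beta_r^\top/(z-z_r)$ and in $Y_0$ proves the identities for $j\le q$.

It remains to check the limits. If $z_r\to t_i$ as $\omega\to0$, then $\alpha_r\to e_i$. Integration over a small fixed circle around $t_i$ gives $\alpha_r\beta_r^\top\to e_ie_i^\top$, so $\beta_r\to e_i$ as well. If $z_r\to t_l+\tau$, let $\omega\to0$ and then $\tau\to0$. We obtain $\alpha_r\to e_l$ and $\tau^2\beta_r/\omega\to u_le_l/\chi'(t_l+\tau)$, which is a positive multiple of $e_l$. ∎

**Constructing an equivalent POMDP.** Suppose that a group of $s$ states has observation columns $\phi(t_1),\dots,\phi(t_s)$. Here $\phi:\mathbb R\to\mathbb R^\Omega$ is an injective polynomial curve of degree at most $q\le s$, with $\mathbf 1^\top\phi\equiv1$. Replace the group by the $s+q$ triples $(\alpha_r,\beta_r,c_r)$ from Lemma D.1, with $c_r=\phi(z_r)$ and with $\alpha_r,\beta_r$ extended by zeros.

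Do this for any collection of disjoint groups, and keep the triple $(e_i,e_i,O_i)$ for every other state. Let $A,B,\hat O$ have these vectors as columns. Then
$$A\hat D_oB^\top=D_o\quad\text{for all }o .$$
Summing over $o$ gives $AB^\top=I$. Since $\mathbf 1^\top A=\mathbf 1^\top$, it follows that $\mathbf 1^\top B^\top=\mathbf 1^\top$. Define
$$\hat T^a=B^\top T^aA,\qquad\hat\mu=B^\top\mu .$$
Their columns sum to one. If $\theta^*$ is entrywise positive and $\vartheta$ is small, the last assertion of Lemma D.1 shows that $\hat T^a$, $\hat\mu$ and $\hat O$ are entrywise positive. They therefore define a POMDP. On every trajectory,
$$\mathbf 1^\top\hat D_{o_n}\hat T^{a_{n-1}}\cdots\hat D_{o_1}\hat\mu=\mathbf 1^\top(A\hat D_{o_n}B^\top)T^{a_{n-1}}\cdots(A\hat D_{o_1}B^\top)\mu=\mathbf 1^\top D_{o_n}T^{a_{n-1}}\cdots D_{o_1}\mu .$$
Each new column $c_r$ is arbitrarily close to one true column and different from it. The true columns are distinct, so for small $\vartheta$ no column of $\hat O$ equals the column of a replaced state.

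**Proof of Proposition 3.7.** Divide $E$ into at most $k$ groups of size one or two. The columns of each group lie on a line through two distinct columns of $O$, so the construction applies with $q=1$. It adds at most $k$ states. If it adds fewer, append unreachable copies of a candidate state. ∎

**Proof of Proposition 3.14.** Use all $S$ states as one group, with $q=k$ and $\phi_o(z)=\binom ko z^o(1-z)^{k-o}$. These polynomials form a basis of the polynomials of degree at most $k$. So $\phi$ is injective, and any $k+1$ columns of $O$ are independent by the Vandermonde determinant. The construction gives the required $\hat\theta$.

It remains to check the assumptions. Consider a subspace that is invariant under every $T^{a_0}D_o$. It is invariant under their sum $T^{a_0}$, hence under $(T^{a_0})^{-1}$, hence under every $D_o$. Since the columns of $O$ are distinct, it is a coordinate subspace. Since $T^{a_0}$ is entrywise positive, it is $\{0\}$ or $\mathbb R^S$.

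The kernels of $M_w$, for $w=a_0^{m-1}$, decrease with $m$ to such an invariant subspace inside $\mathbf 1^\perp$. That subspace is zero, so Assumption 3.8 holds for some $m$. Assumption 3.9 holds for uniformly random actions.

Finally, the latent chain is ergodic. Let $\nu$ be its stationary law. The spans of the vectors $T^{a_L}D_{o_L}\cdots T^{a_1}D_{o_1}\nu$ increase with $L$, because $\nu=|\mathcal A|^{-1}\sum_{a,o}T^aD_o\nu$. Their union is a nonzero invariant subspace, so they equal $\mathbb R^S$ for large $L$. The belief $b$ computed from a stationary window of that length then has $\mathbb E|x^\top b|>0$ for every $x\ne0$. Compactness of the unit sphere and Remark 3.11 give Assumption 3.10. ∎
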